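# A note on separation in multi-target detection: sample complexity $\sigma^{32/5}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-target detection (MTD), a signal of length $L$ is estimated from one long noisy measurement that contains many copies of it at unknown, deterministic locations. If the copies start at least $2L-1$ samples apart, then $O(\sigma^6)$ copies suffice at noise level $\sigma$. We ask what it costs to reduce this separation by one sample. For $L\ge4$ and signals with non-vanishing entries, the minimax sample complexity becomes $\sigma^{32/5}$, up to constant factors. It keeps this value down to separation $7L/4-1$. The exponent is therefore not twice the order of any autocorrelation. We also show that one blank sample between copies keeps the exponent below $10$ for every $L$, although autocorrelations of order $L+1$ may be needed to identify the signal. Without that blank sample, uniform recovery is impossible.

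## I. Introduction

We consider the one-dimensional MTD model with no group action,
$$
y=v+\varepsilon,\qquad v=s*x,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n). \tag{I.1}
$$
Here $x\in\mathbb R^L$ is the target, and the binary sequence $s$ marks the starting points of its $N$ copies. As in Balanov, Kreymer and Bendory [1], the placement $s$ is deterministic and unknown, and its starting points are at least $S=L_{\rm sep}$ apart.

It is shown in [1, Proposition V.3] that $N/\sigma^6\to\infty$ suffices for signals with non-vanishing entries. The proof uses well-separated copies, and [1, Remark II.2] states that $S\ge 2L-1$ is enough. Is the number $2L-1$ a limitation of the proof, or does the problem itself change there?

**Motivation and earlier work.** MTD was introduced as a model of cryo-electron microscopy without particle picking [2], where the experimenter does not control the spacing of the particles. The guarantees of [1], [2] and the functional theory of [5] assume wide spacing. For closer copies, Lan et al. [3] observed the rate $\sigma^6$ numerically. Abraham et al. [4] reduced placements with a fixed mixing law to a multi-reference alignment (MRA) model, and gave numerical evidence that three moments suffice. These works do not determine the worst case over close placements.

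With independent latent variables, the high-noise sample complexity is typically $\sigma^{2d}$, where $d$ is the first moment order that identifies the signal [6]–[8]. Just below $S=2L-1$, this rule would predict $\sigma^8$. We show that the rule fails there.

**Contribution.** The minimax sample complexity depends on $S$ as follows. The first row is known, and the others are proved here.

| Separation | Sample complexity |
|---|---|
| $S\ge 2L-1$ | $O(\sigma^6)$ |
| $7L/4-1\le S\le 2L-2$ | $\asymp\sigma^{32/5}$ |
| $L+1\le S\le 2L-2$ | between $\sigma^{32/5}$ and $\sigma^{10-16/(L+2)}$ |
| $S=L$ | infinite |

We know of no earlier fixed-dimensional MTD or MRA problem with a non-integer exponent. The lower bound uses special signals and nearly periodic placements, so it does not conflict with the experiments in [3], [4].

Section II fixes the setting. Section III gives the tools for the upper bounds, and Section IV the auxiliary model behind the lower bound. Section V states the main theorems. All proofs are in the appendix.

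## II. Preliminaries

### A. Assumptions on the MTD model

Fix $L\ge3$, $L\le S\le 2L$, a density $0<\gamma\le1/2$ and a constant $B\ge3$. The measurement has length $n=L\lceil N/\gamma\rceil$, and $N$ and $\sigma\ge1$ are known. The signal lies in
$$
\Theta=\{x\in\mathbb R^L:\ 1/B\le|x_i|\le B\ \text{ for } 0\le i<L\}.
$$
A placement is *admissible* if it has exactly $N$ starting points, any two are at least $S$ apart, and every copy lies in $[0,n)$. The constants $c,C$ may depend on $L,\gamma,B$.

We extend sequences by zero and identify them with Laurent polynomials in $z$. Thus $v=Xs$, where $X=\sum_t x_tz^t$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and
$$
\langle f,g\rangle=\frac1N\sum_tf_t\overline{g_t},\qquad \|f\|^2=\langle f,f\rangle,\qquad F^*=\sum_t\overline{F_t}z^{-t}.
$$
In particular $\|s\|=1$, and multiplication by $F^*$ is the adjoint of multiplication by $F$.

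### B. Sample complexity definition

**Definition II.1.** The sample complexity $N_S^*(\sigma,\eta)$ is the least $N$ such that
$$
\inf_{\hat x}\ \sup_{x\in\Theta,\ s\text{ admissible}}\ \frac{\mathbb E|\hat x(y)-x|^2}{|x|^2}\le\eta .
$$
Throughout, $0<\eta<1/(72L)$ is fixed.

## III. Autocorrelation analysis

The order-$d$ autocorrelation of the clean measurement is
$$
a_v[u_1,\dots,u_{d-1}]=\frac1N\sum_tv_tv_{t+u_1}\cdots v_{t+u_{d-1}}.
$$
In [1]–[3] the lags are smaller than $L$. We let them grow with $\sigma$.

**Definition III.1.** A *weighted autocorrelation* of order $d$ is a sum $\sum_uK[u]\,a_v[u]$, where $K:\mathbb Z^{d-1}\to\mathbb C$ is supported on lags of size $O(\sigma^2)$. Its *cost* is $\sigma^{2d}|K|^2$.

**Definition III.2.** For each $\sigma$, let $\Phi_\sigma$ be a finite vector of weighted autocorrelations of bounded order. The family is *separating* if, along every sequence of values of $\sigma$ and $N$, signals $\tilde x,\tilde x'\in\Theta$ and admissible placements $s,s'$,
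$$
|\Phi_\sigma(s*\tilde x)-\Phi_\sigma(s'*\tilde x')|\to0\quad\Longrightarrow\quad|\tilde x-\tilde x'|\to0 .
$$

**Proposition III.3.** *If a separating family has total cost $O(\sigma^\kappa)$, then $N^*_S(\sigma,\eta)\le C_\eta\sigma^\kappa$.*

To construct separating families, we regard products of nearby samples as additional channels driven by the same input $s$. We then eliminate $s$ by the cross-relation of blind channel identification [10]. Put
$$
w^i(v)_t=v_tv_{t+i},\qquad X_i=\sum_tx_tx_{t+i}z^t,\qquad R_i=XX_i'-X_iX',
$$
where primes refer to a second signal $x'$ with placement $s'$.

**Proposition III.4.** *Let $S\ge L+1$, $x,x'\in\Theta$ and $0\le i\le S-L$.*

1. *We have $w^i(v)=X_is$. For every Laurent polynomial $F$,*
$$
\langle Fv,R_is\rangle=\Psi(v')-\Psi(v),\qquad\text{where }\ \Psi(f)=\langle Ff,\ X'w^i(f)-X'_if\rangle. \tag{III.1}
$$
2. *Both $\|R_iXs\|^2$ and $\|R_iX's'\|^2$ are at most $C\max|a_v-a_{v'}|$. The maximum is over orders two and three and lags of size at most $10L$.*
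3. *If $x\ne x'$, then $R_0\ne0$ or $R_1\ne0$.*

## IV. The two-scale renewal model

### A. The renewal model

Let $Q=L-1$, and consider the mirror images
$$
x=(1,3,\dots,3,2),\qquad x'=(2,3,\dots,3,1). \tag{IV.1}
$$
Their polynomials are $(1+2z)\sum_{t<Q}z^t$ and $(2+z)\sum_{t<Q}z^t$. Place the copies according to a stationary renewal process whose spacing is

- $2Q$ with probability $1-\alpha-\beta$,
- $3Q$ with probability $\alpha=\sigma^{-2/5}$,
- $2Q+1$ with probability $\beta=\alpha^2$.

The copies form a lattice of period $2L-2$. It occasionally slips by half a period, and much more rarely by one sample. Let $D_t$ be the Kullback–Leibler divergence between the laws of $t$ consecutive noisy samples under $x$ and under $x'$.

**Proposition IV.1.** *For large $\sigma$ and every $t$, we have $D_t\le C(t+\sigma)\,\sigma^{-32/5}$.*

The exponent comes from balancing three contributions to the divergence per sample. The two kinds of slip contribute $\alpha\sigma^{-6}$ and $(\beta/\alpha)\sigma^{-6}$ through third moments. The order that persists between slips contributes $\alpha^{-2}\beta^{-1}\sigma^{-8}$ through fourth moments. Our choice of $\alpha$ and $\beta$ makes the three equal.

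### B. Mapping the renewal model to the MTD model

The renewal model has a random number of copies, whereas $N$ is known in (I.1). The next result shows that this knowledge does not help.

**Proposition IV.2.** *Let $S\le2L-2$. For every $N$, there is a distribution on admissible placements under which the laws of $y$ for the two signals (IV.1) have total variation distance at most $\sqrt{D_n/2}+o(1)$. The error term is uniform in $N$ as $\sigma\to\infty$.*

## V. Sample complexity bounds

### A. MTD just below the well-separated regime

**Theorem V.1.** *Let $\sigma$ be large.*

1. *If $S\le2L-2$, then $N_S^*(\sigma,\eta)\ge c\,\sigma^{32/5}$.*
2. *If $7L/4-1\le S\le2L-2$, then $N_S^*(\sigma,\eta)\le C_\eta\,\sigma^{32/5}$.*

*In particular, $N^*_{2L-2}(\sigma,\eta)\asymp\sigma^{32/5}$ for every $L\ge4$.*

The threshold $2L-1$ in [1, Remark II.2] is therefore sharp, for every estimator and at every fixed density $\gamma\le1/2$.

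In the range of part 2, the first autocorrelation order that identifies every signal at fixed lags is four. Order four suffices by (A.12). Order three does not: with exact period $2Q$, the signals (IV.1) have the same limiting autocorrelations up to that order. This follows from (A.5), because $(1-z^Q)s$ then changes sign under a shift by $Q$.

### B. MTD with at least one blank sample

**Theorem V.2.** *Let $S\ge L+1$ and $d=\lceil (L-1)/(S-L)\rceil+2$. Then*
$$
N_S^*(\sigma,\eta)\le C_\eta\,\sigma^{10-16/(d+1)}.
$$

For $S\ge2L-1$ we have $d=3$, which gives the known rate $\sigma^6$.

At $S=L+1$, the theorem improves on the moment-order rule by a power of $\sigma$ that grows with $L$. To see this, take $B$ large and use band-limited signals, as in the MRA lower bounds of [6], [7]:
$$
x^\pm_i=\cos\!\big(2\pi(i+1)/S\pm\phi\big)-\cos\phi,\qquad\phi=\pi/(2S).
$$
Repeated with period $S$, each signal produces the same constant plus a sinusoid. A sum of fewer than $S$ frequencies from $\{0,\pm1\}$ vanishes modulo $S$ only if it is zero. Hence the limiting autocorrelations agree up to order $L$, and the rule predicts $\sigma^{2L+2}$. The true exponent is below $10$.

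### C. MTD with touching copies

**Proposition V.3.** *For large $\sigma$, we have $N^*_L(\sigma,\eta)=\infty$.*

## VI. Outlook

**Smaller separations.** For $L+1\le S<7L/4-1$, our bounds do not match. We do not know whether other fractional exponents occur there.

**Algorithms.** Our estimators search over all placements, and their constants come from a compactness argument. An efficient estimator with the same rate remains to be found.

**Images.** The hard placements are crystals with two kinds of defect. Planar packings have more kinds of defect, and their effect on two-dimensional MTD is open.

## Appendix

### A. Proof of Proposition III.3

Let $p$ be a weighted autocorrelation of order $d$ with lags of size at most $h=O(\sigma^2)$, viewed as a polynomial on $\mathbb R^n$. Put $\hat p(y)=\mathbb E_g\,p(y+\mathrm i\sigma g)$, where $g$ is standard Gaussian. Taylor expansion at $v$ and the orthogonality of Hermite polynomials give
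$$
\mathbb E\hat p(y)=p(v),\qquad \mathbb E|\hat p(y)-p(v)|^2=\sum_{q=1}^d\frac{\sigma^{2q}}{q!}|\nabla^qp(v)|^2 .
$$
The coefficient tensor of $p$ has squared norm at most $n|K|^2/N^2$. The tensor $\nabla^qp(v)$ is a sum of at most $d!$ contractions of it with $d-q$ copies of $v$. Each entry of a contraction has at most $(4h+1)^{d-q}$ terms, and $|v_t|\le B$. By Cauchy–Schwarz,
$$
|\nabla^qp(v)|^2\le C\sigma^{2(d-q)}|K|^2/N .
$$
Thus the variance is at most $C/N$ times the cost. Summing over entries gives an estimator $\hat\Phi$ with $\mathbb E|\hat\Phi-\Phi_\sigma(v)|^2\le C\sigma^\kappa/N$.

Let $(\hat x,\hat s)$ minimize $|\hat\Phi-\Phi_\sigma(\hat s*\hat x)|$ over $\Theta$ and the admissible placements. Then
$$
|\Phi_\sigma(\hat s*\hat x)-\Phi_\sigma(v)|\le2|\hat\Phi-\Phi_\sigma(v)|.
$$
Since the family is separating, there is a $\delta>0$, independent of $\sigma$ and $N$, such that the loss is at most $\eta/2$ whenever the left side is at most $\delta$. The loss is bounded on $\Theta$. By Chebyshev's inequality, the risk is at most $\eta/2+C\sigma^\kappa/(N\delta^2)$. ∎

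### B. Proof of Proposition III.4

Samples from different copies are more than $S-L$ apart, so $w^i(v)=X_is$. Hence $X'w^i(f)-X_i'f$ equals $-R_is$ for $f=v$ and vanishes for $f=v'$. This proves part 1.

For part 2, take $F=R_iX^*$ in (III.1). The left side becomes $\|R_iXs\|^2$. The right side is a bounded linear combination of the stated differences of autocorrelations. Exchanging the two signals gives the other bound.

For part 3, suppose that $R_0=R_1=0$. The constant term of $R_0$ gives $x_0=x_0'$. Let $T=X_1/X=X_1'/X'$, viewed as a power series. Suppose that $x$ and $x'$ agree up to index $p\le L-2$. Then the coefficients of $z^p$ in $TX$ and $TX'$ agree, that is, $x_px_{p+1}=x_p'x'_{p+1}$. So $x_{p+1}=x'_{p+1}$, and induction gives $x=x'$. ∎

We will combine part 2 with the following observation. Let $\tilde Y\to Y$ be polynomials of bounded degree. Because $s$ is binary, the entries of $Ys$ lie in a fixed finite set, and those of $(\tilde Y-Y)s$ tend to zero uniformly. Eventually, therefore,
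$$
\#\{t:(Ys)_t\ne0\}\le C_YN\|\tilde Ys\|^2. \tag{A.1}
$$

### C. Proof of Proposition IV.1

**Step 1: the hidden chain.** Consider the stationary Markov chain $(A_t)$ on $\{-Q,\dots,2Q-1\}$ that moves from $a$ to $a+1$ when $a<2Q-1$. From $2Q-1$ it moves to $0$, $-Q$ or $-1$, with probabilities $1-\alpha-\beta$, $\alpha$ and $\beta$. The renewal model is $s_t=\mathbf 1\{A_t=0\}$ and $v_t=x_{A_t}$.

Let $\mathsf T$ be the transition matrix and $\pi$ the stationary law. Then $\pi(0)=\nu:=(2Q+Q\alpha+\beta)^{-1}$ and $\min\pi\ge c\alpha$.

Since $\beta=\alpha^2$, the matrix $\mathsf T$ is a polynomial in $\alpha$. At $\alpha=0$, its nonzero eigenvalues are the $2Q$-th roots of unity $\xi$. They are simple, with spectral projections $\Pi^0_\xi(a,b)=\xi^{a-b}\mathbf 1\{b\ge0\}/(2Q)$. For small $\alpha$, it follows that
$$
\mathsf T^t=\sum_\xi\lambda_\xi^t\Pi_\xi+\mathsf E_t,\qquad\lambda_\xi=\xi+O(\alpha),\qquad\Pi_\xi=\Pi_\xi^0+O(\alpha), \tag{A.2}
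$$
where
$$
\mathsf E_t=\frac1{2\pi\mathrm i}\oint_{|\lambda|=1/2}\lambda^t(\lambda-\mathsf T)^{-1}d\lambda=O(2^{-t}).
$$
The entry $\mathsf E_t(0,0)$ vanishes at $\alpha=0$, so it is $O(\alpha2^{-t})$.

An eigenvector for $\lambda\ne0$ has the form $a\mapsto\lambda^a$. With $\mu=\lambda^Q$, the eigenvalue equation reads
$$
(\mu-1)(\mu^2+\mu+\alpha)=-\beta\mu(1-\lambda^{-1}).
$$
Put $\tau=(1+\sqrt{1-4\alpha})/2=1-\alpha+O(\alpha^2)$, so that $-\tau$ is a root of the quadratic factor. We have $\lambda_1=1$, and
$$
\mu_\xi=-\tau+O(\beta),\qquad|\lambda_\xi|\le e^{-c\alpha}\qquad\text{if }\xi^Q=-1, \tag{A.3}
$$
$$
\mu_\xi=1-\tfrac\beta2(1-\bar\xi)+O(\alpha\beta),\qquad|\lambda_\xi|\le e^{-c\beta}\qquad\text{if }\xi^Q=1,\ \xi\ne1. \tag{A.4}
$$

**Step 2: moments up to order three.** We have $X(1)=X'(1)$ and $XX^*=X'X'^*$. So $v=Xs$ and $v'=X's$ have the same mean and covariance. Let $\Delta_j$ be the difference of their centered moments of order $j$, as a function of $j-1$ lags. Then $\Delta_3$ is also the difference of the uncentered moments.

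The delays $z_1,z_2,z_3$ in the three arguments of a stationary third moment satisfy $z_1z_2z_3=1$. Under this relation,
$$
\prod_i(1+2z_i)-\prod_i(2+z_i)=2\prod_i(1-z_i).
$$
Therefore
$$
\Delta_3[p,p+q]=2\,\mathbb E\psi_0\psi_p\psi_{p+q},\qquad\psi=(1-z^Q)s. \tag{A.5}
$$

Let $U_t=\mathsf T^t(0,0)$. For $t\ge Q$, put $f_t=U_t-U_{t-Q}$ and $g_t=f_{t+Q}+\tau f_t$. In the expansion (A.2), the term $\lambda_\xi^{t-Q}$ carries the factor $\mu_\xi-1$ in $f_t$, and the factor $(\mu_\xi-1)(\mu_\xi+\tau)$ in $g_t$. By (A.3) and (A.4),
$$
\sum_tf_t^2\le C/\alpha,\qquad\sum_tg_t^2\le C(\beta^2/\alpha+\beta+\alpha^2)\le C\alpha^2 .
$$
The renewal property gives $\mathbb Es_0s_ps_{p+q}=\nu U_pU_q$ for $p,q\ge0$. Expanding $\psi$, we get for $p,q\ge Q$
$$
\begin{aligned}
\mathbb E\psi_0\psi_p\psi_{p+q}&=\nu(f_pf_{q+Q}-f_{p+Q}f_q)=\nu(f_pg_q-g_pf_q),\\
\mathbb E\psi_0^2\psi_q=-\mathbb E\psi_0\psi_q^2&=\nu(f_q+f_{q+Q})=\nu\big(g_q+(1-\tau)f_q\big).
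\end{aligned}
$$
The remaining moments vanish: nonzero entries of $\psi$ are at least $Q$ apart, and $\mathbb E\psi_0^3=\mathbb E\psi_0=0$. Summing squares gives $|\Delta_3|^2\le C\alpha$.

**Step 3: fourth moments.** Let $\bar x(a)=x_a-\mathbb Ev_0$ and $\mathsf F=\operatorname{diag}(\bar x)$. The centered fourth moment at times with successive gaps $p,q,t\ge0$ is
$$
(\pi\mathsf F\mathsf T^p)\,\mathsf F\,\mathsf T^q\,\mathsf F\,(\mathsf T^t\bar x).
$$
Centering gives $\Pi_1\bar x=0$ and $\pi\mathsf F\Pi_1=0$. The polynomial $X$ vanishes at all the roots in (A.4). For those roots, the formula for $\Pi^0_\xi$ shows that $\Pi_\xi\bar x$ and $\pi\mathsf F\Pi_\xi$ are $O(\alpha)$. So the two outer factors are $O(\varphi(p))$ and $O(\varphi(t))$, where
$$
\varphi(t)=e^{-c\alpha t}+\alpha e^{-c\beta t},\qquad\sum_t\varphi(t)^2\le C/\alpha .
$$
The same bounds hold for $x'$.

Replacing $\mathsf T^q$ by $\Pi_1$ gives a product of two covariances, which is the same for both signals. Since $\mathsf T^q-\Pi_1=O(e^{-c\beta q})$, the corresponding entry of $\Delta_4$ is $O(\varphi(p)e^{-c\beta q}\varphi(t))$. Hence $|\Delta_4|^2\le C\alpha^{-2}\beta^{-1}=C\alpha^{-4}$.

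**Step 4: a short window.** We use the moment expansion of [6]. Let $m=\lceil\sigma^{9/10}\rceil$, and subtract the common mean from $2m$ consecutive samples. Let $p,p'$ be their densities, $M_j,M_j'$ the moment tensors of their clean parts, and $p_0$ the density of pure noise.

Jensen's inequality gives $p'/p_0\ge e^{-Cm/\sigma^2}\ge1/2$. Also $\int p_0(y-a)p_0(y-b)/p_0(y)\,dy=e^{a\cdot b/\sigma^2}$. Therefore
$$
D_{2m}\le2\int\frac{(p-p')^2}{p_0}=2\sum_{j\ge3}\frac{|M_j-M_j'|^2}{j!\,\sigma^{2j}} .
$$
For $j=3,4$ the numerator is at most $2m|\Delta_j|^2$. For $j\ge5$ it is at most $4(18m)^j$. Thus
$$
D_{2m}\le Cm\big(\alpha\sigma^{-6}+\alpha^{-4}\sigma^{-8}+m^4\sigma^{-10}\big)\le Cm\,\sigma^{-32/5}. \tag{A.6}
$$

**Step 5: long windows.** By stationarity and the chain rule,
$$
I_t:=D_{t+1}-D_t=\mathbb E\log\frac{p(y_0\mid y_{-t},\dots,y_{-1})}{p'(y_0\mid y_{-t},\dots,y_{-1})}\ge0,
$$
where the expectation is under $x$. We claim that $|I_t-I_m|\le\sigma^{-10}$ for all $t\ge m$.

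As in [12], we use Birkhoff's theorem [11]. It concerns Hilbert's projective metric $\max_{a,b}\log(\theta_a\theta'_b/\theta_b\theta'_a)$ on positive vectors. If a positive matrix $\mathsf U$ has all cross-ratios $\mathsf U_{ab}\mathsf U_{a'b'}/(\mathsf U_{ab'}\mathsf U_{a'b})$ at most $e^\Delta$, then its image has diameter at most $\Delta$, and it contracts the metric by the factor $\tanh(\Delta/4)$.

For every $t\ge m$, the conditional law of $A_0$ given $y_{-t},\dots,y_{-1}$ is proportional to $\theta\prod_{i=-m}^{-1}(\mathsf D_i\mathsf T)$. Here $\theta$ is a probability vector that depends on $t$, and
$$
\mathsf D_i=\operatorname{diag}\big(e^{(y_ix_a-x_a^2/2)/\sigma^2}\big).
$$
Let $t_0=\lceil\sigma^{5/6}\rceil$. Since $\beta t_0\ge\sigma^{1/30}$ and $\min\pi\ge c\alpha$, we have $\mathsf T^{t_0}(a,b)=\pi(b)(1+o(1))$.

Suppose that $|y_i|\le\sigma\log\sigma$ for $-m\le i<0$. Then a product of $t_0$ consecutive factors $\mathsf D_i\mathsf T$ has entries
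$$
\mathsf T^{t_0}(a,b)\,e^{O(t_0\log\sigma/\sigma)}=\pi(b)(1+o(1)).
$$
By Birkhoff's theorem, the conditional laws for $t$ and for $m$ are at distance at most $2^{1-\lfloor m/t_0\rfloor}$. The logarithms of the two predictive densities of $y_0$ differ by at most this amount.

The complementary event has probability at most $Cme^{-c\log^2\sigma}$. On it, the logarithms differ by at most $C(1+|y_0|)/\sigma^2$. Both pointwise bounds also hold for $p'$. Since $m/t_0\ge c\sigma^{1/15}$, Cauchy–Schwarz proves the claim.

The claim gives $m(I_m-\sigma^{-10})\le D_{2m}$. Hence $D_t\le(1+t/m)D_{2m}+2t\sigma^{-10}$ for every $t$, and (A.6) completes the proof. ∎

### D. Proof of Proposition IV.2

If $N\le\sigma^{3/2}$, any fixed placement works, because $|s*x-s*x'|^2=2N=o(\sigma^2)$. Assume that $N>\sigma^{3/2}$.

Run the renewal model on $[0,n_1)$, where $n_1=\lfloor(N-\sqrt{\sigma N})/\nu\rfloor$, and keep its $N_1$ complete copies. Deleting the at most two incomplete copies changes the law of the observation by $O(1/\sigma)$ in total variation. The spacings are independent and bounded. By Chebyshev's inequality, $N_2=N-N_1$ lies in $[0,2\sqrt{\sigma N}]$ with probability $1-o(1)$. If it does not, use an arbitrary admissible placement.

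Since $n\ge2LN$ and $n_1\le(2L-1)N$, the rest of the measurement contains $N_3=\lfloor N/(2L)\rfloor$ disjoint slots of length $2L$. Note that $N_2=o(N_3)$. Choose a uniformly random set $\mathcal A$ of $N_2$ slots, and put a copy in the second half of each. The resulting placement is admissible.

Condition on the renewal process, and let $\mathcal A'$ be an independent copy of $\mathcal A$. The $\chi^2$-divergence of the samples in $[n_1,n)$ from pure noise satisfies
$$
1+\chi^2=\mathbb E\,e^{\#(\mathcal A\cap\mathcal A')|x|^2/\sigma^2}\le\Big(1+\frac{N_2}{N_3}\big(e^{|x|^2/\sigma^2}-1\big)\Big)^{N_2}\le e^{C/\sigma}.
$$
The first inequality holds because any $q$ given slots belong to $\mathcal A'$ with probability at most $(N_2/N_3)^q$.

So for either signal, $y$ is within $o(1)$ in total variation of $n_1$ samples of the renewal model followed by independent noise. Pinsker's inequality and $D_{n_1}\le D_n$ finish the proof. ∎

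### E. Proof of Theorem V.1

**Lower bound.** If $N\le c\sigma^{32/5}$ with $c$ small, Propositions IV.1 and IV.2 give total variation distance at most $1/2$. The signals (IV.1) satisfy $|x-x'|^2=2$ and $|x|^2=|x'|^2\le9L$. By Le Cam's two-point inequality, the risk is at least
$$
\frac{|x-x'|^2}{8|x|^2}\Big(1-\frac12\Big)\ge\frac1{72L}>\eta. \tag{A.7}
$$

**Upper bound.** We construct a separating family of cost $O(\sigma^{32/5})$. The argument shows that two different signals can have matching statistics only if their placements are nearly periodic. It then rules out phase slips on the two scales of Section IV, after which a fourth-order statistic distinguishes the signals.

Put $k=S-L$ and $r=2L-1-S$, so that $X_k$ has degree $r$. The hypothesis says that $1\le r\le L/4$, which implies
$$
(L-1+r)+\tfrac12(L-1)<S,\qquad 2(2r-1)<S. \tag{A.8}
$$

**Step 1: the statistics.** Let $\ell$ be the power of two in $[\sigma^{2/5},2\sigma^{2/5})$. For an integer $P\in[S,4L]$ and a $P$-th root of unity $\xi$, write $\zeta=z/\xi$ and define
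$$
G=\sum_{u=0}^{P-1}\zeta^u,\qquad K_h^\pm=\sum_{u=0}^{h-1}\Big(1-\frac uh\Big)\zeta^{\pm u},\qquad J=\frac1{\ell^2}\sum_{u=0}^{\ell^2-1}\zeta^u,
$$
$$
w^{i,b}_t=v_t\cdot\frac1b\sum_{q=0}^{b-1}v_{t+i+qP}.
$$
Thus $w^{i,1}=w^i$. Averaging over a stretch on which a hidden state persists is also the basis of the estimator in [9].

The vector $\Phi_\sigma$ consists of the entries below. They are taken for all such $P$ and $\xi$, both signs, $|u|\le10L$, $0\le i,i'\le k$, $b\in\{1,\ell\}$, and powers of two $h$ in the stated ranges.

| | Entries | Cost of one entry |
|---|---|---|
| (F0) | $a_v$ of orders two and three, with lags of size at most $10L$ | $O(\sigma^6)$ |
| (F1) | $\langle z^uK_h^\pm v,w^{i,b}\rangle$ and $\langle z^uK_h^\pm v,v\rangle$, for $h\le b\ell$ | $O(\sigma^6h/b)$ and $O(\sigma^4h)$ |
| (F2) | $\langle K_h^\pm Gv,K_h^\pm Gv\rangle$, for $h\le\ell^2$ | $O(\sigma^4h^3)$ |
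| (F3) | $\langle JGw^{i,\ell},Gw^{i',\ell}\rangle$ | $O(\sigma^8\ell^{-4})$ |

To check the costs, count the weights. The cubic kernel in (F1) has $hb$ weights of size at most $1/b$. The kernel in (F2) has $O(h)$ weights of size $O(h)$. The kernel in (F3) has $O(\ell^4)$ weights of size $O(\ell^{-4})$. All lags are $O(\ell^2)$. The sums over $h$ are geometric, so the total cost is
$$
O(\sigma^6\ell+\sigma^4\ell^6+\sigma^8\ell^{-4})=O(\sigma^{32/5}).
$$

By Proposition III.3, it remains to show that this family is separating. Suppose that it is not. By compactness, there is a sequence of pairs $v=s*\tilde x$ and $v'=s'*\tilde x'$ with
$$
|\Phi_\sigma(v)-\Phi_\sigma(v')|\to0,\qquad\tilde x\to x,\qquad\tilde x'\to x'\ne x.
$$
All limits below are along this sequence. Polynomials with a tilde are formed from $\tilde x,\tilde x'$, and those without one from $x,x'$. By Proposition III.4, we can fix $j\in\{0,1\}$ with $R:=R_j\ne0$, and
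$$
\|RXs\|\to0,\qquad\|RX's'\|\to0. \tag{A.9}
$$

**Step 2: almost all spacings are equal.** The number $\langle w^k,z^uv\rangle$ is the coefficient of $z^u$ in $\tilde X_k\tilde X^*\,ss^*/N$. The exponents of $\tilde X_k\tilde X^*$ lie in $[-(L-1),r]$, an interval of length less than $S$. The factor $ss^*/N$ equals $1$ plus terms whose exponents have size at least $S$. So (F0) contains the coefficients of $\tilde X_k\tilde X^*$, and in the limit
$$
X_kX^*=X_k'X'^*.
$$

Let $Y=RX_kX_k'\ne0$. If $X$ vanishes at a point of the unit circle, the last identity shows that $X_k'$ or $X'$ vanishes there. In the second case $R$ vanishes too. Hence $Y$ vanishes at every zero of $RX$ on the circle.

For each $\delta>0$, it follows that $|Y|^2\le\delta+C_\delta|RX|^2$ on the circle. Parseval's identity and (A.9) give $\|Ys\|\to0$. By (A.1), $Ys$ has $o(N)$ nonzero entries. By symmetry, so does $Ys'$.

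Divide $Y$ by a power of $z$, so that its constant coefficient $Y_0$ is nonzero. By (A.8), $\deg Y\le2(L-1+r)<2S$. Also $\deg Y\ge S$, since otherwise the $N$ translates of $Y$ in $Ys$ would be disjoint. Define
$$
P=\min\{i\ge S:Y_i\ne0\}<2S .
$$
Let $p$ and $p+g$ be consecutive starting points. For $S\le i\le P$, no other starting point contributes to position $p+i$, so
$$
(Ys)_{p+i}=Y_i+Y_{i-g}.
$$
This is nonzero at $i=g$ if $g<P$, and at $i=P$ if $g>P$. The last starting point also gives a nonzero entry at $i=P$. So in both $s$ and $s'$, all but $o(N)$ starting points are followed by a spacing of exactly $P$. We use this $P$ from now on, and "root" means a $P$-th root of unity.

**Step 3: polynomial identities.** For a root $\xi$, put $e=e^\xi=Gs$ and $e'=Gs'$. If the window $(t-P,t]$ contains exactly one starting point $p$, then $e_t=\xi^{p-t}$. This happens for $PN-o(N)$ values of $t$. Another $o(N)$ windows contain two starting points, and $e_t=0$ for all remaining $t$. Therefore
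$$
\|e\|^2\to P,\qquad\|(1-\zeta)e\|=\|(1-z^P)s\|\to0 .
$$
It follows that, whenever $\tilde F\to F$ are Laurent polynomials with exponents in a fixed range,
$$
\|\tilde Fe-F(\xi)e\|\to0. \tag{A.10}
$$
In particular, $Gv=X(\xi)e+o(1)$ and $Gw^i=X_i(\xi)e+o(1)$ in norm, for $i\le k$. The same statements hold with primes.

By (F0), we can compare $\|Gv\|^2$ and $\langle Gw^i,Gv\rangle$ with their primed versions. This gives
$$
|X(\xi)|=|X'(\xi)|,\qquad X_i(\xi)\overline{X(\xi)}=X_i'(\xi)\overline{X'(\xi)} .
$$
These identities imply $R_i(\xi)\overline{X'(\xi)}=0$. If $X'(\xi)=0$, they also give $X(\xi)=0$. In either case $R_i(\xi)=0$, so $R_i$ vanishes at all $P$ roots.

Since $\deg R_k\le L-1+r<P$, we get $R_k=0$. Also $R=(1-z^P)A$, where $A\ne0$ and $\deg A\le2L-2-P\le r-1$. Put $W=X_kX_j'-X_jX_k'$. Using $R_k=0$, we find
$$
XW=X_kR=(1-z^P)\,X_kA,\qquad\deg(X_kA)\le2r-1,\qquad\deg W\le L-1+r. \tag{A.11}
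$$
In particular $W\neq0$.

**Step 4: coherence.** Let $\delta_\xi(u)=\|\zeta^ue-e\|$. This function of $u$ is even and subadditive. For a scale $H$, which may vary along the sequence, call $\xi$ *$H$-coherent* if $\max_{|u|\le H}\delta_\xi(u)\to0$.

We have $e^{\xi\xi'}_t=e^\xi_te^{\xi'}_t$ outside $o(N)$ positions. Hence $\delta_{\xi\xi'}\le\delta_\xi+\delta_{\xi'}+o(1)$ uniformly in $u$, and the $H$-coherent roots are closed under multiplication.

The next two lemmas are proved at the end of this section.

**Lemma A.1.** *Let $\tilde Z\to Z$ be Laurent polynomials with exponents in a fixed range, and suppose that $Z$ has a simple zero at the root $\xi$. Let $H$ be a power of two. One can choose powers of two $h\le H$ along the sequence so that:*

1. *the coefficients of $K_h^\pm\tilde Z$ have bounded $\ell^1$ norm;*
2. *if $\langle K_h^\pm\tilde Ze,e\rangle\to0$ for both signs, then $\xi$ is $H$-coherent.*

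**Lemma A.2.** *Suppose that $X$ has a simple zero at the root $\xi$ and that $W(\xi)\ne0$. Let $b\in\{1,\ell\}$, and suppose that $\|w^{i,b}-w^i\|\to0$ for $i=j,k$, for both $v$ and $v'$. Then $\xi$ is $b\ell$-coherent.*

We first show that every root $\xi$ with $X_k(\xi)A(\xi)\ne0$ is $\ell$-coherent. By (A.11), both $R$ and $XW$ have a simple zero at such a root. There are two cases.

- If $X(\xi)=0$, this zero is simple and $W(\xi)\neq0$. Apply Lemma A.2 with $b=1$.
- If $X(\xi)\ne0$, apply Lemma A.1 with $\tilde Z=\tilde X\tilde R^*$ and $H=\ell$. Here $\langle K_h^\pm\tilde Ze,e\rangle=\langle K_h^\pm G^*Gv,\tilde Rs\rangle$, which tends to zero by (III.1) and (F1) with $b=1$.

By (A.8) and (A.11), there are at least $P-(2r-1)>P/2$ such roots. They generate the group of all roots, so every root is $\ell$-coherent.

Now $s=P^{-1}\sum_\xi e^\xi$ and $\delta_\xi(qP)\le P\delta_\xi(q)$. Therefore $\max_{0\le q\le\ell}\|z^{qP}s-s\|\to0$, and so
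$$
\|w^{i,\ell}-w^i\|\to0\qquad(0\le i\le k).
$$
Exchanging the two signals gives the same conclusion for $v'$. Lemma A.2 is now available with $b=\ell$.

**Step 5: the contradiction.** The polynomial $W$ has at most $L-1+r$ zeros, and $X$ has at most $(L-1)/2$ multiple zeros. By (A.8), some root $\xi$ belongs to neither set. By (A.11), $X$ vanishes at $\xi$, and this zero is simple.

By Lemma A.2, $\xi$ is $\ell^2$-coherent. Hence $\langle Je,e\rangle\to P$. From (F3) and (A.10), for $i,i'\in\{j,k\}$,
$$
X_i(\xi)\cdot\overline{X_{i'}(\xi)}\langle Je,e\rangle-X_i'(\xi)\cdot\overline{X'_{i'}(\xi)}\langle Je',e'\rangle\to0 .
$$
Fix $i'$. The relations for $i=j$ and $i=k$ form a linear system with determinant $\pm W(\xi)\ne0$. So $\overline{X_{i'}(\xi)}\langle Je,e\rangle\to0$.

Thus $X_j(\xi)=X_k(\xi)=0$, which forces $W(\xi)=0$. This contradiction shows that the family is separating. It remains to prove the lemmas.

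*Proof of Lemma A.1.* Let $\rho(u)=\langle\zeta^ue,e\rangle/P$, so that $\rho(-u)=\overline{\rho(u)}$ and $\rho(0)\to1$. By Step 3, up to an error $o(1)$ that is uniform in $u$, the number $\rho(u)$ is an average of $PN$ numbers, each of which is zero or a root. Every such number $\omega$ satisfies $|1-\omega|\le C_P\operatorname{Re}(1-\omega)$. Hence, uniformly in $u$,
$$
|1-\rho(u)|\le C_P\operatorname{Re}(1-\rho(u))+o(1).
$$

Write $\tilde Z=c_0+(1-\zeta)\tilde Z_1$. Then $c_0=\tilde Z(\xi)\to0$, and $\tilde Z_1(\xi)$ tends to a limit $c_1\ne0$. Put $\theta=|c_1|/(2C_P)$. Let $h\le H$ be the largest power of two with $h|c_0|\le\theta$, which exists eventually. We have
$$
(1-\zeta)K_h^+=1-\frac1h\sum_{u=1}^h\zeta^u,\qquad(1-\zeta)K_h^-=-\zeta\Big(1-\frac1h\sum_{u=1}^h\zeta^{-u}\Big).
$$
Together with $h|c_0|\le\theta$, this proves part 1.

For part 2, put
$$
V^\pm=\frac1h\sum_{u=1}^h\big(1-\rho(\pm u)\big),\qquad E=\operatorname{Re}V^\pm,\qquad\kappa^\pm=\frac1P\langle K_h^\pm\tilde Ze,e\rangle .
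$$
The two identities above and (A.10) give
$$
\kappa^\pm=c_0\frac{h+1}2-c_0\sum_{u=0}^{h-1}\Big(1-\frac uh\Big)\big(1-\rho(\pm u)\big)\pm c_1V^\pm+o(1).
$$
The second term has modulus at most $\theta C_PE+o(1)=|c_1|E/2+o(1)$. Since $V^++V^-=2E$, subtraction gives
$$
|\kappa^+-\kappa^-|\ge|c_1|E-o(1).
$$

Suppose that $\kappa^\pm\to0$. Then $E\to0$, hence $V^\pm\to0$, and hence $hc_0\to0$. If $h<H$, the maximality of $h$ gives $h|c_0|>\theta/2$. So $h=H$ eventually, and
$$
\frac1H\sum_{u=1}^H\delta_\xi(u)^2=2PE+o(1)\to0 .
$$
Finally, for $0\le u\le H$, average the inequality $\delta_\xi(u)\le\delta_\xi(q)+\delta_\xi(u-q)$ over $1\le q\le H$. This gives $\delta_\xi(u)\le\frac3H\sum_{q=1}^H\delta_\xi(q)\to0$. ∎

*Proof of Lemma A.2.* Apply Lemma A.1 with $\tilde Z=\tilde X$ and $H=b\ell$, and let $K$ be either of the resulting kernels $K_h^\pm$. The sequence $KGv=K\tilde Xe$ has bounded norm. By (F2), so does $KGv'$.

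By (F1), the inner product $\langle KGv,Gw^{i,b}\rangle$ differs from its primed version by $o(1)$. The hypothesis and (A.10) give $Gw^{i,b}=X_i(\xi)e+o(1)$ in norm, and likewise with primes. Therefore
$$
\overline{X_i(\xi)}\,\langle KGv,e\rangle-\overline{X_i'(\xi)}\,\langle KGv',e'\rangle\to0\qquad(i=j,k).
$$
The determinant of this system is $\pm\overline{W(\xi)}\ne0$. So $\langle K\tilde Xe,e\rangle\to0$ for both signs, and Lemma A.1 gives the conclusion. ∎

### F. Proof of Theorem V.2

Choose integers $0=u_0<u_1<\dots<u_{d-2}=L-1$ with consecutive differences at most $S-L$. The product $\prod_qv_{t+u_q}$ can be nonzero only if all its samples lie in one copy, and that copy must start at $t$. For every admissible placement and $0\le i<L$, it follows that
$$
a_v[u_1,\dots,u_{d-2}]=\prod_{q=0}^{d-2}x_{u_q}\ne0,\qquad a_v[u_1,\dots,u_{d-2},i]=x_i\prod_{q=0}^{d-2}x_{u_q}. \tag{A.12}
$$
These numbers determine $x$. For $d=3$, this is the inversion formula of [2, Section 4].

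Let $h=\lceil\sigma^{(2d-6)/(d+1)}\rceil$ and $\Lambda=(2^{3L})!$. The vector $\Phi_\sigma$ has two kinds of entries.

- The first kind is $h\,a_v[u]$, for orders two and three and lags of size at most $10L$.
- The second kind is the average of $a_v[u+\Lambda q]$ over all vectors $q$ with entries in $\{0,\dots,h-1\}$, for each lag vector $u$ in (A.12).

Since $h\le2\sigma^2$, the total cost is
$$
O(\sigma^6h^2+\sigma^{2d}h^{1-d})=O(\sigma^{10-16/(d+1)}).
$$

Suppose that this family is not separating. Take a sequence with $\tilde x\to x$ and $\tilde x'\to x'\ne x$, and a polynomial $R=R_j\ne0$, as in Step 1 of Section E. By Proposition III.4, the entries of the first kind give $\|\tilde R\tilde Xs\|^2=o(1/h)$. Put $Y=RX$. By (A.1), $Ys$ has $o(N/h)$ nonzero entries.

On an interval where $Ys$ vanishes, $s$ satisfies a linear recurrence of order less than $3L$ that can be solved both forwards and backwards. Since $s$ is binary, the recurrence visits fewer than $2^{3L}$ states. On a sufficiently long such interval, $s$ is therefore periodic, with a period that divides $\Lambda$.

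Fix a large constant $C$. For all but $o(N)$ positions $t$, the sequence $Ys$ vanishes on $[t-Ch,t+Ch]$. At those positions,
$$
v_{t+i+\Lambda q}=v_{t+i}\qquad(0\le i<L,\ 0\le q<h).
$$
So each entry of the second kind equals $a_v[u]+o(1)$. The same holds for $v'$, using $RX'$ in place of $RX$.

The quantities (A.12) therefore agree for $x$ and $x'$, which gives the contradiction $x=x'$. Proposition III.3 completes the proof. ∎

### G. Proof of Proposition V.3

Place copies of $x=(1,2,\dots,2)$ at $0,L,\dots,(N-1)L$. Place copies of $x'=(2,\dots,2,1)$ at $1,L+1,\dots,(N-1)L+1$. The two clean measurements differ only at positions $0$ and $NL$, each time by one.

The laws of $y$ are thus at total variation distance $O(1/\sigma)$, uniformly in $N$. Since $|x-x'|^2=2$ and $|x|^2=|x'|^2\le9L$, the bound (A.7) holds for every $N$. ∎
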